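# The Price of Timing Noise in Learning Augmented Speed Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Bamas, Maggiori, Rohwedder and Svensson showed that a speed scaling algorithm can tolerate predictions whose timing is off by an $\eta$ fraction of a job's window, at a loss of $(1+\eta)^{O(\alpha)}$ in energy. We determine how far this loss can be reduced. The optimal factor is $1+(2+o(1))(\alpha-1)\eta$ as $\alpha\eta\to0$. For all $\alpha\ge2$ and $\eta\le 2/5$, it is within an absolute constant factor of $\big(\frac{1+\sqrt{1+2\eta}}2\big)^\alpha$.

We also show that tolerance to timing errors conflicts with tolerance to workload errors. If the coefficient of the workload error in the guarantee is $\exp(o(\alpha^2))$, then the best base rises to $\frac{1+\sqrt{1+4\eta}}2$, as though the noise were doubled. The threshold $\alpha^2$ is tight.

## 1 Introduction

A learning augmented algorithm receives a forecast of its input and is judged by how its cost depends on the error of that forecast [7, 8]. Such a guarantee is only useful if forecasts that are good in practice have small error. When the input is a time series, a forecast may describe a surge of demand correctly and still place it a little early or late. A coordinate-wise error measure treats this as a complete failure. It is natural to forgive small shifts, and then to ask what forgiving them must cost.

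**Problem.** We study this question for the speed scaling problem of Yao, Demers and Shenker [9], in the prediction model of Bamas et al. [3]. Requests arrive over time, and each must be served within $D$ time units. Running at speed $s$ consumes power $s^\alpha$, where $\alpha>1$. The algorithm is given a predicted workload. The error $\mathrm{err}_\eta$ of [3] lets predicted work move by up to $\eta D$ for free and charges for the discrepancy that remains. The goal is a guarantee of the form
$$c\cdot \mathrm{OPT}+C\cdot\mathrm{err}_\eta .$$
Theorem 20 of [3] obtains one by losing a factor $((1+\eta)(1+\zeta))^{O(\alpha)}$ overall and a further factor $(1/\zeta)^{O(\alpha)}$ in $C$, for any $\zeta>0$. We call the smallest possible $c$ the *price of timing noise*.

**Contributions.** Write $\rho(H)=(1+\sqrt{1+H})/2$. We prove three lower bounds and match each with an algorithm. The lower bounds also hold against randomized algorithms.

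- *Small noise.* As $\alpha\eta\to0$, the price is $1+(2+o(1))(\alpha-1)\eta$. For example, it is $1+4\eta+o(\eta)$ for $\alpha=3$.
- *Large exponents.* For $\alpha\ge2$ and $\eta\le2/5$, the price is $\Theta(\rho(2\eta)^\alpha)$, with absolute constants. The base is about $1+\eta/2$, well below the $1+2\eta$ that the first result suggests.
- *Smoothness doubles the noise.* Every factor above the price can be achieved with some finite $C$. However, if $C=\exp(o(\alpha^2))$, as in [3], then the optimal base is $\rho(4\eta)$. Every base above $\rho(2\eta)$ is attainable with $C=\exp(O(\alpha^2))$.

The third result has a simple cause. A tiny workload error, spread over a long time, can hide whether the input is running ahead of the forecast or behind it. Theorem 9 collects the formal statements.

**Related work.** Antoniadis, Jabbarzade and Shahkarami [1] consider a known list of jobs with predicted release times and deadlines. For relative error at most $\eta$ they obtain the ratio $\big(\frac{1+2\eta}{1-2\eta}\big)^{\alpha-1}$, even for windows of different lengths. This is the best explicit bound we know. Its first-order term $4(\alpha-1)\eta$ is twice ours, and its base is about $1+4\eta$. Our first two lower bounds only shift known jobs, so they hold in that model too. Balkanski, Perivier, Stein and Wei [2] handle shifted jobs for flow time objectives, and refer to [3] for deadlines. We know of no earlier lower bound in terms of $\eta$.

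We use several ideas from elsewhere. The description of optimal schedules as taut strings is standard [9, 10]. Section 4.2 adapts the method of Bansal, Kimbrel and Pruhs [4], who run at a multiple of an interval density and bound the energy by a maximal inequality. Zhao, Lin and Chen [11] use a related rule to minimize peak load under uncertain forecasts. The projection in Section 4.3 is the two-sided Skorokhod reflection (see, e.g., [6]).

## 2 Model and Preliminaries

**Problem definition.** We use the Uniform Speed Scaling problem of [3], with time and work divided by $D$. An instance is a finitely supported vector of real workloads $w_i\ge0$, indexed by the *grid* $\frac1D\mathbb Z$. Workload $w_i$ is revealed at time $i$ and must be processed during $[i,i+1]$. A speed function $s$ costs $\|s\|^\alpha=\int s(t)^\alpha dt$. All norms are $\alpha$-norms.

Let $A(t)=\sum_{i\le t}w^{\rm real}_i$, and let $\mathrm{OPT}$ be the optimal cost of $w^{\rm real}$. Jobs may be served in order of arrival. A schedule is therefore described by its cumulative work $S(t)=\int_{-\infty}^t s$, and it is feasible exactly when $A(t-1)\le S(t)\le A(t)$ for all $t$.

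We use the *shrinking lemma* [3, Lemma 19]: shortening all windows by a factor $1-\mu$ multiplies the optimal cost by at most $(1-\mu)^{1-\alpha}$.

**Prediction model and error measure.** The algorithm knows a prediction $w^{\rm pred}$, with cumulative function $P$, and a noise level $0<\eta\le 1/2$. As in [3], $\eta D$ is an integer. Throughout, we write
$$h=2\eta,\qquad \beta=\alpha-1 .$$

The neighborhood $N_\eta(w^{\rm pred})$ consists of the vectors obtained by moving each piece of predicted work by at most $\eta$. Matching work in order of arrival shows that a vector with cumulative function $X$ lies in it exactly when
$$P(t-\eta)\le X(t)\le P(t+\eta)\quad\text{for all }t. \tag{1}$$
The error is
$$\mathrm{err}_\eta=\min_{w\in N_\eta(w^{\rm pred})}D^{\alpha-1}\sum_i|w_i^{\rm real}-w_i|^\alpha .$$
Our energies and errors are both $1/D$ times those of [3], so guarantees carry over unchanged.

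**Definition 1.** An algorithm is *$(c,C)$-tolerant* if its cost is at most $c\cdot\mathrm{OPT}+C\cdot\mathrm{err}_\eta$ for every $D$, prediction and instance. The *price of timing noise* $c^*(\alpha,\eta)$ is the infimum of all $c$ such that some algorithm has cost at most $c\cdot \mathrm{OPT}$ whenever $\mathrm{err}_\eta=0$.

Every $(c,C)$-tolerant algorithm has $c\ge c^*\ge1$. Averaging the speeds of a randomized algorithm gives a feasible deterministic algorithm, which by convexity costs no more than the expected cost. We therefore consider only deterministic algorithms.

**Basic estimates.** For a vector $x\ge0$, let $\bar x(t)=\sum_{t-1<i\le t}x_i$. This is the speed of Average Rate on $x$. Let $w^\circ$ attain the minimum in $\mathrm{err}_\eta$, and put $e_i=|w_i^{\rm real}-w_i^\circ|$. Hölder's inequality gives $\|\bar e\|^\alpha\le\mathrm{err}_\eta$. Let $f$ be the optimal speed function of $w^{\rm real}$ plus $\bar e$. Then, for all $a\le b$,
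$$\|f\|\le \mathrm{OPT}^{1/\alpha}+\mathrm{err}_\eta^{1/\alpha},\qquad \max\Big\{\sum_{a\le i\le b}w_i^{\rm real},\sum_{a\le i\le b}w^\circ_i\Big\}\le\int_a^{b+1}f. \tag{2}$$
As in [3], we also use that for $x,y\ge0$ and $0<\zeta\le1$,
$$(x+y)^\alpha\le(1+\zeta)^\alpha x^\alpha+(2/\zeta)^\alpha y^\alpha. \tag{3}$$

To compare nearby schedules, define $B(s,g)=s^\alpha-g^\alpha-\alpha g^\beta(s-g)$. This is nonnegative and convex in $s$. The following elementary facts are proved in Appendix A.

**Claim 2.**

(a) Let $g$ and $s$ be speed functions of bounded support and equal total work, where $g$ is a step function. Define the *lag* $Q(t)=\int_{-\infty}^t(g-s)$. Then
$$\|s\|^\alpha-\|g\|^\alpha=\int B(s,g)\,dt+\alpha\sum_tQ(t)\big(g(t+)^\beta-g(t-)^\beta\big).$$

(b) If $|x|\le 1/(2\alpha)$, then $B((1+x)g,g)\le\alpha\beta x^2g^\alpha$.

(c) If $0<\gamma<1$ and $0\le s\le(1-\gamma)g$, then $B(s,g)\ge\beta\gamma^2g^\alpha/2$.

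(d) If $0\le u\le v$, then $\alpha u(v^\beta-u^\beta)\le\beta(v^\alpha-u^\alpha)\le\alpha v(v^\beta-u^\beta)$.

## 3 Impossibility Results

### 3.1 Small Noise

While the load is rising, an optimal schedule keeps its queue empty, since work is cheaper now than later. If a job is going to be late, it slows down gently in advance, at almost no cost. An online algorithm must either carry a reserve of work along the whole ramp or run out of work at every delay. We show that the reserve costs about $2(\alpha-1)\eta$ and that running out is worse.

**Theorem 3.** Let $\alpha>1$, $0<\gamma<1/4$, $m=\lceil64\alpha/\gamma^3\rceil$ and $n=\lceil32m/\gamma^3\rceil$. If $2n\eta\le1$, then
$$c^*(\alpha,\eta)\ge1+\frac{1-4\gamma}{1+4n\eta}\cdot2(\alpha-1)\eta .$$

*Proof.* Let $\sigma_k=(k/n)^{1/\alpha}$. There are jobs $0,\dots,n$. Job $k<n$ has work $h\sigma_k$, and job $n$ has work $1$. Job $k$ is predicted at time $kh+\eta$. It is released at $kh$, unless it is *delayed* to $(k+1)h$. In either case $\mathrm{err}_\eta=0$.

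Call $[kh,(k+1)h)$ *slot $k$*. The reference speed $g$ equals $\sigma_k$ in slot $k<n$, equals $1$ on $[nh,nh+1]$, and is zero elsewhere. Let $Q_k$ be the algorithm's lag behind $g$ at time $kh$. It is the unfinished work of jobs $0,\dots,k-1$, so $Q_k\ge0$. Job $n$ is never delayed, and Claim 2(a) gives
$$\mathrm{ALG}-\|g\|^\alpha=\int B(s,g)\,dt+\alpha\sum_{k=1}^nQ_k(\sigma_k^\beta-\sigma_{k-1}^\beta). \tag{4}$$
All terms on the right are nonnegative.

*The adversary.* Call $k$ *eligible* if $\gamma n\le k\le(1-\gamma)n$. There are $M\ge(1-3\gamma)n$ eligible indices. The adversary delays job $k$ exactly when $k$ is eligible and $Q_k<(1-\gamma)h\sigma_k$. This depends only on the algorithm's behavior before time $kh$. Let $N$ be the number of delayed jobs.

*The online cost.* If job $k$ is delayed, the algorithm processes at most $Q_k$ work in slot $k$. Its average speed there is below $(1-\gamma)\sigma_k$. By Jensen's inequality, Claim 2(c) and $\sigma_k^\alpha\ge\gamma$, this slot contributes at least $\beta h\gamma^3/2$ to the integral in (4).

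If $k$ is eligible and not delayed, Claim 2(d) shows that the $k$th term of the sum contributes at least $(1-\gamma)\beta h/n$. Hence
$$\mathrm{ALG}\ge\|g\|^\alpha+N\beta h\gamma^3/2+(M-N)(1-\gamma)\beta h/n. \tag{5}$$

*The offline cost.* Consider the schedule that has constant speed in each slot, runs job $n$ at speed $1$, and has lag
$$Q_j^*=\max_{k\text{ delayed}}\ h\sigma_k\Big(1-\frac{|j-k-1|}{m}\Big)^+$$
at time $jh$. An empty maximum is zero. Since $\gamma n\ge2(m+1)$, we have $Q_0^*=Q_n^*=0$.

Call $j$ *affected* if $k+1-m\le j\le k+m$ for some delayed $k$. There are at most $2mN$ affected indices, and all other $j<n$ have $Q_j^*=Q^*_{j+1}=0$. If $k$ affects $j$, then $j-1\ge k/2$, so $\sigma_k\le2\sigma_{j-1}$. It follows that $Q_j^*\le2h\sigma_{j-1}$, and that the speed in slot $j$ is $(1+x_j)\sigma_j$ with $|x_j|\le2/m\le1/(2\alpha)$. In particular, all speeds are nonnegative.

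By the end of slot $j$, this schedule has processed only work of jobs $0,\dots,j$. If job $j$ is delayed, then $Q^*_{j+1}\ge h\sigma_j$, so it has not yet started job $j$. Thus release times are respected. Deadlines are met because jobs $0,\dots,n-1$ finish by time $nh\le1$.

Apply the identity (4) to this schedule, together with Claim 2(b) and (d):
$$\mathrm{OPT}\le\|g\|^\alpha+2mN\Big(\frac{4\alpha\beta h}{m^2}+\frac{2\beta h}{n}\Big)\le\|g\|^\alpha+N\beta h\gamma^3/4 .$$
Subtracting this from (5) and using $\gamma^3/4\ge1/n$ gives
$$\mathrm{ALG}-\mathrm{OPT}\ge M(1-\gamma)\beta h/n\ge(1-4\gamma)\beta h.$$
The same schedule shows that $\mathrm{OPT}\le1+nh(1+\frac1{2\alpha})^\alpha\le1+2nh$, which completes the proof. ∎

### 3.2 Large Exponents

The next two bounds come from one construction. We build two instances that agree for a while. In one, the remaining work arrives at once. In the other, it arrives slowly. For the second bound we prepend a long steady stream, which lets the slow instance also omit some work at a negligible charge in $\mathrm{err}_\eta$.

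**Theorem 4.** Let $\alpha>1$ and $\eta\le2/5$.

(a) $c^*(\alpha,\eta)\ge\rho(2\eta)^\alpha/4$.

(b) Every $(c,C)$-tolerant algorithm with $C>0$ satisfies
$$c\ge\frac{\rho(4\eta)^\alpha}{5+C^{1/(\alpha-1)}} .$$

*Proof.* For (a), set $H=h$ and $K=0$. For (b), set $H=2h$ and $K=C^{1/(\alpha-1)}$. Define
$$q=\sqrt{1+H},\qquad\rho=\rho(H)=\frac{q+1}2,\qquad d=\frac{H-h}q .$$
Since $H\le8/5$, we have $q(q-1)\le1$ and $q+1+h<4$. Also $0\le d\le h/q<1$. We first allow work to arrive continuously, and pass to the grid at the end.

*The instances.* Both instances release work at rate $1/q$ during $[-K,0)$ and at rate $1$ during $[0,q)$.

The *early* instance then releases one unit of work at time $q$. Serving the streams as they arrive, and the last job at speed $1$, shows that its optimum is at most $K+4$.

The *late* instance releases only $1-d$ further units. Number its work from time $0$ onwards by $x\in[0,q+1-d]$. Piece $x\ge q$ is released at time $\max\{q,qx-1\}$. Since $q(q+1-d)=q+1+h$, all work has arrived by time $q+h$.

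The constant speed $1/q$ on $[-K,q+1+h]$ processes piece $x$ at time $qx$. For $x\ge q$ this is feasible by construction. For $x<q$ it is feasible because $x\le qx\le x+1$. So the optimum of the late instance is at most $(K+4)q^{-\alpha}$.

*The prediction.* Add $d$ units of work to the late instance, spread evenly over $[-K,0)$, and call the resulting cumulative function $A^\circ$. In case (a) nothing is added. Its total work $W$ equals that of the early instance. Let $F(t)=A^\circ(t)$ for $t<q$ and $F(t)=W$ for $t\ge q$. Define the prediction by $P(t+\eta)=F(t)$. Condition (1) becomes
$$F(t-h)\le X(t)\le F(t).$$

This holds for $X=A^\circ$, which equals $F$ outside $[q,q+h)$ and lies between $F(t-h)=A^\circ(t-h)$ and $W$ inside that interval.

It also holds when $X$ is the cumulative function of the early instance. The only case to check is the left inequality for $-K+h<t<q$. There, work arrives at rate at least $1/q$ throughout $(t-h,t]$, so
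$$F(t-h)\le X(t-h)+d\le X(t).$$

Thus the early instance has error zero. The late instance has error zero in case (a). In case (b) its error is at most $K(d/K)^\alpha\le q^{-\alpha}/C$.

*The online cost.* The algorithm does the same amount of work during $[0,q]$ on both instances. Suppose this amount is at most $\rho$. Then on the early instance it must do at least $q+1-\rho=\rho$ work during $[q,q+1]$, so $\rho^\alpha\le c(K+4)$.

Otherwise it pays at least $q(\rho/q)^\alpha\ge\rho^\alpha q^{-\alpha}$ on the late instance. This gives $\rho^\alpha\le4c$ in case (a). In case (b) it gives $\rho^\alpha\le c(K+4)+1\le c(K+5)$.

*Passing to the grid.* Round all real and predicted release times up to the grid. This preserves (1), because $\eta D$ is an integer. It also preserves the agreement of the instances before time $q$, and, by Hölder's inequality, the bound on the error.

Each offline schedule above, delayed by $1/D$, is feasible for the rounded instance with windows of length $1+1/D$. By the shrinking lemma, the bounds on the optima grow by a factor of at most $(1+1/D)^{\alpha-1}$. The last deadline of the early instance moves by at most $1/D$. Letting $D\to\infty$ proves both statements. ∎

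## 4 Algorithms

We match these bounds with three building blocks. The first is optimal for small noise, and the second is optimal for large exponents. The third turns any algorithm for the case $\mathrm{err}_\eta=0$ into one that tolerates workload errors.

### 4.1 An Algorithm for Small Noise

Assume that $\mathrm{err}_\eta=0$. A fixed schedule must guard against both late releases and early deadlines. An online algorithm, however, learns each deadline a full window in advance. We show that this reduces the cost of uncertain deadlines to a second-order term.

**Preparation.** A *tube* $(L,U)$ is a pair of nondecreasing, right-continuous step functions, rising from $0$ to the same total in finitely many steps, between which some schedule fits. We use the standard structure of optimal schedules [9, 10]:

> The cheapest $S$ with $L\le S\le U$ is unique and piecewise linear. Its speed increases at $t$ only if $S(t)=U(t-)$, and decreases at $t$ only if $S(t)=L(t)$.

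This optimum is *monotone* in the tube. Indeed, let $S$ and $S'$ be optimal for tubes with $L\le L'$ and $U\le U'$. Then $\min\{S,S'\}$ fits the first tube, $\max\{S,S'\}$ fits the second, and their total energy equals that of $S$ and $S'$. Uniqueness gives $S\le S'$.

Let $U(t)=P(t-\eta)$, the work that is certain to arrive by time $t$. By (1), $U(t)\le A(t)\le U(t+h)$. For $\theta\in\mathbb R\cup\{\infty\}$, put
$$L_\theta(t)=\max\{A(\min\{t-1,\theta\}),\,U(t-1)\}.$$
Let $S_\theta$ be the optimum of the tube $(L_\theta,U)$, and let $s_\theta$ be its right derivative. The plan $S_\theta$ can be computed at time $\theta$, and it is nondecreasing in $\theta$. Note that $L_\theta(t)=A(t-1)$ for $t\le\theta+1$.

**The online algorithm.** Algorithm BLEND works in phases $[\theta,\theta+\frac14)$ with $\theta\in\frac14\mathbb Z$. During a phase it moves from the previous plan to the current one:
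$$S(t)=(1-\lambda)S_{\theta-1/4}(t)+\lambda S_\theta(t),\qquad\lambda=4(t-\theta).$$
The function $S$ is continuous, and it is nondecreasing because $S_\theta\ge S_{\theta-1/4}$. During the phase both plans lie between $A(t-1)$ and $U(t)\le A(t)$, so $S$ is feasible.

**Analysis.** The main step is to show that each plan stays close to the final plan $S_\infty$ over the near future. Let $Z_\theta=S_\infty-S_\theta\ge0$.

**Claim 5.** Suppose $h\le1/4$. For each finite $\theta$ there is $z_\theta\le\theta+1$ such that $Z_\theta=0$ on $(-\infty,z_\theta]$. On $[z_\theta,\theta+1)$, the speed $s_\infty$ is nondecreasing, $s_\theta$ is nonincreasing, and $s_\theta\le s_\infty$. Moreover, for all $t\le\theta+1/2$,
$$0\le Z_\theta(t)\le h\,s_\infty(t),\qquad0\le s_\infty(t)-s_\theta(t)\le2h\,s_\infty(t). \tag{6}$$

*Proof.* Suppose $Z_\theta(t)>0$ and $t\le\theta+1$. Then $S_\infty(t)>L_\theta(t)=L_\infty(t)$, so $s_\infty$ does not decrease at $t$. Also $S_\theta(t)<U(t-)$, so $s_\theta$ does not increase at $t$. Hence, once $Z_\theta$ becomes positive, it is convex and increasing until time $\theta+1$. This proves the statements about $z_\theta$.

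For $t<z_\theta$, (6) is trivial. Otherwise put $\tau=\theta+1-t\ge1/2$. For every $u$ we have $L_\infty(u)\le U(u-1+h)\le L_\theta(u+h)$ and $U(u)\le U(u+h)$. Monotonicity gives $S_\infty(u)\le S_\theta(u+h)$. Therefore
$$S_\infty(t)+(\tau-h)s_\infty(t)\le S_\infty(\theta+1-h)\le S_\theta(\theta+1)\le S_\theta(t)+\tau s_\theta(t).$$
This rearranges to $Z_\theta(t)+\tau(s_\infty(t)-s_\theta(t))\le hs_\infty(t)$, which implies (6). ∎

**Theorem 6.** Let $\alpha>1$ and $\eta\le1/(16\alpha)$. If $\mathrm{err}_\eta=0$, the cost of BLEND is at most
$$\big(1+128\alpha(\alpha-1)\eta^2\big)(1-2\eta)^{1-\alpha}\,\mathrm{OPT}.$$

*Proof.* Take an optimal schedule of $w^{\rm real}$ with windows of length $1-h$, and delay it by $h$. It lies between $A(t-1)$ and $A(t-h)\le U(t)$. By the shrinking lemma, $\|s_\infty\|^\alpha\le(1-h)^{1-\alpha}\mathrm{OPT}$.

We now apply Claim 2(a) with $g=s_\infty$. In the phase starting at $\theta$, write $\theta'=\theta-1/4$. The lag and its derivative are
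$$Q=(1-\lambda)Z_{\theta'}+\lambda Z_\theta,\qquad Q'=(1-\lambda)Z'_{\theta'}+\lambda Z'_\theta-4(Z_{\theta'}-Z_\theta).$$
By (6) and $0\le Z_\theta\le Z_{\theta'}$, we have $0\le Q\le Z_{\theta'}\le hs_\infty$ and $|Q'|\le4hs_\infty$. Since $s=s_\infty-Q'$, Claim 2(b) bounds the integral term by $16\alpha\beta h^2\|s_\infty\|^\alpha$.

It remains to bound the sum over the jumps of $s_\infty$. In this phase, only jumps in $(z,\theta+\frac14)$ contribute, where $z=z_{\theta'}$. Suppose this interval is nonempty, and let $v=s_\infty(\theta+\frac14)$. By Claim 5,
$$(1-2h)v\le s_{\theta'}(\theta+\tfrac14)\le s_{\theta'}(z)\le s_\infty(z).$$
So the jumps of $s_\infty^\beta$ in the interval are positive and total at most $(1-(1-2h)^\beta)v^\beta\le4\beta hv^\beta$. At each contributing jump, $Q\le hv$. The phase thus contributes at most $4\alpha\beta h^2v^\alpha$.

Claim 5 also gives $s_\infty\ge v$ throughout the next phase. Hence $v^\alpha$ is at most four times the energy of $s_\infty$ in that phase. Summing over all phases bounds the jump term by $16\alpha\beta h^2\|s_\infty\|^\alpha$. The total cost is at most $(1+32\alpha\beta h^2)\|s_\infty\|^\alpha$. ∎

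### 4.2 An Algorithm for Large Exponents

**Preparation.** For grid times $a\le b$, let $V(a,b)$ be the real work released in $[a,b]$, and let $\ell=b+1-a$. The algorithm uses a forecast $F(a,b)$ of this work that is available at time $a$. There are two variants.

- The *global* variant assumes $\mathrm{err}_\eta=0$. It sets $H=2\eta$ and $F(a,b)=P(b+\eta)-A(a-)$. By (1), $V(a,b)\le F(a,b)\le V(a,b+2\eta)$.
- The *local* variant makes no assumption. It sets $H=4\eta$ and lets $F(a,b)$ be the predicted work in $[a-\eta,b+\eta]$. This is at least the work of $w^\circ$ in $[a,b]$, and at most its work in $[a-2\eta,b+2\eta]$.

In both variants, (2) provides an interval $J\supseteq[a,b+1]$ of length $\ell+H$ such that
$$F\le\int_Jf,\qquad V\le\int_a^{b+1}f,\qquad(V-F)^+\le\sum_{a\le i\le b}e_i. \tag{7}$$

**The online algorithm.** Let $\rho=\rho(H)$ and $K=\lceil3\alpha\rceil+1$. In algorithm RESERVE, each pair $(a,b)$ with $\ell\le K$ requests the speed
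$$\frac{\rho F}{\ell+H}\ \text{ during }[a,b),\qquad\frac{\rho V}{\ell}+(V-F)^+\ \text{ during }[b,b+1).$$
Whenever work is pending, the processor runs at $1+1/\alpha$ times the largest current request.

**Analysis.** The value of $\rho$ is chosen so that every pair requests enough for its own work. Since $H=4\rho(\rho-1)$,
$$\rho\Big(\frac{\ell-1}{\ell+H}+\frac1\ell\Big)-1=\frac{(\rho-1)(\ell-2\rho)^2}{\ell(\ell+H)}\ge0. \tag{8}$$
Equality holds at $\ell=2\rho$, which is the length $q+1$ used in Theorem 4.

**Theorem 7.** Let $\alpha\ge2$. When $\mathrm{err}_\eta=0$, the global variant is feasible and costs at most $24\rho(2\eta)^\alpha\,\mathrm{OPT}$. The local variant is always feasible and is $\big(72\rho(4\eta)^\alpha,\ O(\alpha^2)^\alpha\big)$-tolerant.

*Proof.* By (8), the request of a pair integrates over $[a,b+1]$ to at least $\min\{F,V\}+(V-F)^+=V$. If $\ell=K$, its integral over $[a+1,b+1]$ alone is at least
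$$\frac{K-1}{K+H}\min\{F,V\}+(V-F)^+\ge\frac V{1+1/\alpha}. \tag{9}$$

Suppose $b$ is the first grid time with $S(b+1)<A(b)$. Let $a\le b$ be the last grid time with $S(a)=A(a-)$. Then work is pending throughout $(a,b+1]$.

If $b+1-a\le K$, the processor does at least $V(a,b)$ work in this interval. So $S(b+1)\ge A(b)$, a contradiction.

Otherwise let $a'=b+1-K>a$. By the choice of $b$, we have $S(a'+1)\ge A(a')$. By (9), the processor does at least $V(a',b)$ work in $[a'+1,b+1]$. This again gives $S(b+1)\ge A(b)$. Hence the schedule is feasible.

For the energy, let $\mathcal Mf(t)$ be the supremum of the averages of $f$ over intervals containing $t$. It is the maximum of the two one-sided maximal functions. By the Hardy–Littlewood theorem [5], each of these has norm at most $\frac\alpha{\alpha-1}\|f\|$. Thus $\|\mathcal Mf\|^\alpha\le8\|f\|^\alpha$ for $\alpha\ge2$.

If $t\in[b,b+1)$ and $\ell\le K$, then $[a,b]\subseteq(t-K,t]$. So by (7), every request at time $t$ is at most $\rho\,\mathcal Mf(t)+\sum_{j=0}^{K-1}\bar e(t-j)$. With (2), this gives
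$$\|s\|\le\Big(1+\frac1\alpha\Big)\Big(8^{1/\alpha}\rho\,\mathrm{OPT}^{1/\alpha}+(8^{1/\alpha}\rho+K)\,\mathrm{err}_\eta^{1/\alpha}\Big).$$
The first statement follows from $(1+1/\alpha)^\alpha\le3$. For the second, also apply (3) with $\zeta=1/\alpha$. ∎

### 4.3 Making an Algorithm Smooth

Let $\mathcal A$ be any algorithm whose cost is at most $c\cdot\mathrm{OPT}$ whenever $\mathrm{err}_\eta=0$. We extend it to all inputs by projecting the input into the band (1) online.

**The online algorithm.** At grid time $i$, algorithm CLIP$(\mathcal A)$ lets $\tilde A(i)$ be the point of $[P(i-\eta),P(i+\eta)]$ nearest to $\tilde A(i-)+w_i^{\rm real}$. Initially $\tilde A=0$. It gives the workload $\tilde w_i=\tilde A(i)-\tilde A(i-)$ to $\mathcal A$. This workload is nonnegative because $\tilde A(i-)\le P(i+\eta)$, and $\tilde w\in N_\eta(w^{\rm pred})$ by (1).

The service that $\mathcal A$ gives to $\tilde w_i$ is used for $w_i^{\rm real}$. Any remaining real work is processed by Average Rate.

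**Theorem 8.** Let $\alpha>1$. Simultaneously for all $0<\zeta\le1$, the cost of CLIP$(\mathcal A)$ is at most
$$c\Big((1+\zeta)^{2\alpha}\,\mathrm{OPT}+(80/\zeta)^{\alpha^2}\mathrm{err}_\eta\Big).$$

*Proof.* Let $k_i=|\tilde w_i-w_i^{\rm real}|$. The optimal speed for $w^{\rm real}$ plus $\bar k$ suffices to schedule $\tilde w$. By the triangle inequality and $c\ge1$,
$$\mathrm{ALG}^{1/\alpha}\le c^{1/\alpha}\big(\mathrm{OPT}^{1/\alpha}+2\|\bar k\|\big). \tag{10}$$

To bound $\|\bar k\|$, let $A^\circ$ be the cumulative function of $w^\circ$, and let $Y=|\tilde A-A^\circ|$. Since $A^\circ(i)$ lies in the band, clipping moves towards it without passing it. Therefore
$$k_i+Y(i)\le Y(i-)+e_i.$$
Moreover, $Y(a)$ is at most the band width $\omega(a)=P(a+\eta)-P(a-\eta)$. Summing gives, for integers $a<b$,
$$\sum_{a<i\le b}k_i\le\omega(a)+\sum_{a<i\le b}e_i. \tag{11}$$

By (1) and (2), $\omega(a)\le A^\circ(a+2\eta)-A^\circ(a-2\eta)\le\int_{a-1}^{a+2}f$. Hölder's inequality gives $\sum_{a\in\mathbb Z}\omega(a)^\alpha\le3^\alpha\|f\|^\alpha$.

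Fix an integer $K\ge1$. In each block $\{jK,\dots,jK+K-1\}$, choose an integer $a_j$ that minimizes $\omega$. Then
$$\sum_j\omega(a_j)^\alpha\le3^\alpha\|f\|^\alpha/K.$$
The intervals $(a_j,a_{j+1}]$ partition the line and have length at most $2K$. Let $\kappa_j$ be the sum of the $k_i$ over the $j$th interval. By (11) and the inequalities of Minkowski and Hölder,
$$\|\kappa\|\le3K^{-1/\alpha}\|f\|+(2K)^{1-1/\alpha}\mathrm{err}_\eta^{1/\alpha}.$$

For an integer $n$, let $\mu_n=\sum_{n<i\le n+1}k_i$. On $(n,n+1]$ we have $\bar k\le\mu_{n-1}+\mu_n$. Since $\kappa$ is obtained by merging coordinates of $\mu$, it follows that $\|\bar k\|\le2\|\mu\|\le2\|\kappa\|$. Substituting into (10) and using (2) gives
$$(\mathrm{ALG}/c)^{1/\alpha}\le(1+12K^{-1/\alpha})\,\mathrm{OPT}^{1/\alpha}+20K^{1-1/\alpha}\,\mathrm{err}_\eta^{1/\alpha}.$$
Choose $K=\lceil(12/\zeta)^\alpha\rceil$ and apply (3). The coefficient of the error is at most $(40/\zeta)^\alpha K^{\alpha-1}\le(80/\zeta)^{\alpha^2}$. ∎

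### 4.4 Summary of the Results

**Theorem 9.** Let $0<\eta\le2/5$ and $\rho(H)=(1+\sqrt{1+H})/2$.

1. For every $\alpha>1$, no $(c,C)$-tolerant algorithm has $c<c^*(\alpha,\eta)$, and every $c>c^*(\alpha,\eta)$ is attained with some finite $C$.
2. As $\alpha\eta\to0$, uniformly over $\alpha>1$,
$$c^*(\alpha,\eta)=1+(2+o(1))(\alpha-1)\eta .$$
3. For every $\alpha\ge2$,
$$\tfrac14\,\rho(2\eta)^\alpha\le c^*(\alpha,\eta)\le24\,\rho(2\eta)^\alpha .$$
4. Fix $\eta$ and let $\alpha\to\infty$. If $C=\exp(o(\alpha^2))$, then every $(c,C)$-tolerant algorithm has $c\ge\rho(4\eta)^{\alpha-o(\alpha)}$. The value $c=72\rho(4\eta)^\alpha$ is attained with $C=O(\alpha^2)^\alpha$.
5. Fix $\eta$ and $r$ with $\rho(2\eta)<r<\rho(4\eta)$. As $\alpha\to\infty$, the infimum of the $C$ for which an $(r^\alpha,C)$-tolerant algorithm exists is $\exp(\Theta(\alpha^2))$.

*Proof.* Part 1 follows from Definition 1 and Theorem 8 with $\zeta$ small.

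For part 2, Theorem 6 gives $c^*-1\le2(\alpha-1)\eta\,(1+O(\alpha\eta))$. In Theorem 3 we have $n=O(\alpha/\gamma^6)$, so $n\eta\to0$ for each fixed $\gamma$. Letting $\gamma\to0$ afterwards gives the matching lower bound.

Parts 3 and 4 combine Theorems 4 and 7.

For part 5, Theorem 4(b) requires $5+C^{1/(\alpha-1)}\ge(\rho(4\eta)/r)^\alpha$. Conversely, apply Theorem 8 to the global variant of RESERVE, with a constant $\zeta$ such that $(1+\zeta)^2\rho(2\eta)<r$. ∎

### 4.5 Other Extensions

Our algorithms can be made robust by the procedure ROBUSTIFY of [3, Theorem 7]. It turns an online schedule for windows shortened by a factor $1-\delta$ into a schedule for the original windows. The new schedule costs no more than the old one, and at most $(2/\delta)^\alpha\mathrm{OPT}$.

Taking $\delta D$ to be an integer, we run our algorithms on the shortened windows. This replaces $\eta$ by $\eta/(1-\delta)$ and loses a factor $(1-\delta)^{1-\alpha}$. For $\delta\le\eta^2/\alpha$, the first-order term in part 2 is unchanged, and the upper bounds in parts 3 and 4 change only by constant factors.

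Some questions remain open. When $\alpha\eta=\Theta(1)$, we determine $c^*$ only up to a constant factor. Our algorithms also need to know $\eta$, and they require windows of equal length. We do not know whether the first-order term $2(\alpha-1)\eta$ is attainable for general windows, where the best upper bound remains the $4(\alpha-1)\eta$ of [1].

## A Omitted Proofs from Section 2

*Proof of Claim 2.*

(a) By the definition of $B$, we have $s^\alpha-g^\alpha=B(s,g)-\alpha g^\beta Q'$. Integrate this and sum by parts over the intervals on which $g$ is constant.

For (b) and (c), write $B((1+x)g,g)=g^\alpha\psi(x)$, where $\psi(x)=(1+x)^\alpha-1-\alpha x$.

(b) We have $\psi(0)=\psi'(0)=0$, and $\psi''(x)=\alpha\beta(1+x)^{\alpha-2}\le2\alpha\beta$ for $|x|\le1/(2\alpha)$. Taylor's theorem gives the bound.

(c) The function $\psi$ is decreasing on $[-1,0]$, so it suffices to bound $\psi(-\gamma)$. From $(1-\gamma)^\beta\ge1+\beta\ln(1-\gamma)$ we get
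$$\psi(-\gamma)\ge\beta\big(\gamma+(1-\gamma)\ln(1-\gamma)\big)=\beta\sum_{j\ge2}\frac{\gamma^j}{j(j-1)}\ge\frac{\beta\gamma^2}2 .$$

(d) Write $\beta(v^\alpha-u^\alpha)=\int_u^v\alpha x\cdot\beta x^{\beta-1}dx$, and bound the factor $\alpha x$ by $\alpha u$ from below and by $\alpha v$ from above. ∎
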